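# Guarantees for Egalitarian Sequences of Committees: Tight Bounds from Five Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böhm, Bredereck, and Fluschnik assess rules for egalitarian committee sequences by five properties. We ask by which factor the best winner of a rule with such properties can miss the optimal minimum agent score. We determine this ratio asymptotically for all 32 sets of properties, for rules that ignore the order of levels and approval elections with $n$ agents and committees of size $o(\log n/\log\log n)$. Safe Union and Pareto Efficiency give the ratio $(1+o(1))\,n/(e\ln n)$. Adding Safe Concatenation gives $(1+o(1))\log_2 n$. Sub-Consistency changes neither value. Safe Union and Independent Groups force an optimal winner, but by way of a degenerate kind of merge. If that kind is excluded, all five properties together give $(1+o(1))\log_2 n$. The rules attaining these bounds are anonymous but not neutral.

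## 1 Prologue

A group that elects one committee for each of several days or categories may want its least satisfied member to fare as well as possible. Böhm, Bredereck, and Fluschnik [1] compare rules for this task by five properties and find that, among their rules, only leximin has all of them. Two of the properties, Safe Concatenation and Safe Union, express that splitting an election cannot help the least satisfied agent. None of the five mentions the optimum. We ask what they promise in terms of it.

**Definition 1** ([1]). An *election* $\mathcal E$ has a set $A$ of agents and levels $1,\dots,\tau$. Level $t$ has a candidate set $C_t$, utilities $u_t\colon A\times C_t\to\mathbb N_0$, and a number $k_t\in\mathbb N_0$ of seats.

A committee sequence $\mathcal X=(X_1,\dots,X_\tau)$ with $X_t\subseteq C_t$ is *valid* if $|X_t|=k_t$ for all $t$. The *score* of agent $a$ is $\sum_t\sum_{c\in X_t}u_t(a,c)$, and $\operatorname{scr}^{\min}(\mathcal E,\mathcal X)$ is the smallest score of an agent. In an *approval election*, all utilities are $0$ or $1$.

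**Example 1.** Ada, Bo, Cem, and Dee vote by approval on four meals. Among the options for the first meal is one that Ada and Bo both like. The other three meals have such options for Cem and Dee, for Ada and Cem, and for Bo and Dee.

If a pair decides its meal alone, Pareto Efficiency satisfies both of its members. By Safe Union, the first two meals then have a winner that satisfies everyone once, and so do the last two. By Safe Concatenation, some winner for all four meals satisfies everyone twice.

This argument needs two disjoint sets of meals that each serve everyone. In larger groups such sets may not exist, even when the optimum is high. We will see that a rule can exploit this. ◁

**Our Contributions.** For a set $\mathcal P$ of properties, let $\rho_{\mathcal P}(n,k)$ be the worst ratio between the optimal minimum score and the minimum score of a rule's best winner. The worst case ranges over all rules satisfying $\mathcal P$ and all approval elections with at most $n$ agents and at most $k$ seats per level. Throughout, rules ignore the order of the levels. Table 1 covers every set $\mathcal P$.

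*Table 1: The ratios as $n\to\infty$. The fifth row assumes $k=o(\log n/\log\log n)$, and the other rows hold for all $k\ge1$. Each row holds with and without Sub-Consistency.*

| Safe Union | Indep. Groups | Pareto Eff. | Safe Concat. | $\rho_{\mathcal P}(n,k)$ | Reference |
|---|---|---|---|---|---|
| no | any | any | any | $\infty$ | Obs. 2 |
| yes | yes | any | any | $1$ | Obs. 3 |
| yes | no | no | any | $\infty$ | Obs. 2 |
| yes | no | yes | no | $(1+o(1))\,n/(e\ln n)$ | Thms. 1, 4 |
| yes | no | yes | yes | $(1+o(1))\log_2 n$ | Thms. 2, 3 |

- Our main results are the last two rows. For the lower bounds, we construct rules that are safe against every split of every election, yet have a unique winner far from the optimum on one election (Section 3). The upper bounds match them, including the leading constants (Section 4).
- The ratio $1$ in the second row comes from a merge in which one part brings seats on levels where it has no positive utility. If Safe Union is not demanded for such merges, then all five properties together have ratio $(1+o(1))\log_2 n$, again for $k=o(\log n/\log\log n)$ (Section 5).
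- The restriction to approval elections is necessary. With utilities in $\{0,1,2\}$, the ratios in the last two rows become infinite.

**Related Work.** The model goes back to Deltl, Fluschnik, and Bredereck [3], and the five properties are from [1]. That paper checks particular rules against the properties and compares their scores experimentally. We know of no earlier bound derived from the properties alone.

Lackner and Skowron [10] give worst-case guarantees for particular multiwinner rules. The welfare cost of proportionality has been studied for single committees by Elkind et al. [4] and for temporal voting by Teh [12]. Closest to our question, Elkind, Neoh, and Teh [5] bound the price and the strong price of proportionality for egalitarian welfare in temporal elections. Proportionality constrains the outcome of one election. Four of our five properties relate different elections, so a lower bound has to specify a whole rule.

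Our logarithmic bounds use Erdős's work on hypergraphs that are not 2-colorable [6, 7]. They also use random colorings with discarded colors, as Feige et al. [8] do for domatic partitions; see Bollobás et al. [2] for related results on cover decomposition. The other upper bound combines the counting argument of Kővári, Sós, and Turán [9] with exponential weights, as known from fractional packing [11].

## 2 Preliminaries

We write $[\tau]=\{1,\dots,\tau\}$. Every election has $A\ne\emptyset$, $\tau\ge1$, and $k_t\le|C_t|$. As in [1], a level may have no seats.

A *rule* $\mathcal R$ maps each election to a nonempty set of valid sequences, its *winners*. We assume that permuting the levels permutes the winners accordingly, as is the case for all rules in [1]. Let
$$\operatorname{opt}(\mathcal E)=\max_{\mathcal X\text{ valid}}\operatorname{scr}^{\min}(\mathcal E,\mathcal X),\qquad \operatorname{best}_{\mathcal R}(\mathcal E)=\max_{\mathcal X\in\mathcal R(\mathcal E)}\operatorname{scr}^{\min}(\mathcal E,\mathcal X).$$
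A sequence *dominates* another if no agent scores less and some agent scores more. A valid sequence is *undominated* if no valid sequence dominates it.

For two elections with the same agents, the *concatenation* $\mathcal E_1\circ\mathcal E_2$ has the levels of both. For two elections with disjoint agent sets and equally many levels, the *union* $\mathcal E_1\cup\mathcal E_2$ has the agents of both. On each level, it unites the candidate sets and adds the seats. An agent has utility zero for candidates absent from her own election. We only consider unions that have enough candidates for their seats. Sequences are concatenated and united level by level.

The five properties of [1] are the following.

1. **Safe Concatenation.** If $\mathcal E=\mathcal E_1\circ\mathcal E_2$ and $\mathcal X_i\in\mathcal R(\mathcal E_i)$, then $\operatorname{best}_{\mathcal R}(\mathcal E)\ge\operatorname{scr}^{\min}(\mathcal E,\mathcal X_1\circ\mathcal X_2)$.
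2. **Safe Union.** If $\mathcal E=\mathcal E_1\cup\mathcal E_2$ and $\mathcal X_i\in\mathcal R(\mathcal E_i)$, then $\operatorname{best}_{\mathcal R}(\mathcal E)\ge\operatorname{scr}^{\min}(\mathcal E,\mathcal X_1\cup\mathcal X_2)$.
3. **Sub-Consistency.** Let two elections have the same candidates and seats but disjoint agent sets. Every common winner also wins when the agents are pooled and the seats stay unchanged.
4. **Pareto Efficiency.** Every winner is undominated.
5. **Independent Groups.** Let $A=A_1\uplus\dots\uplus A_s$, and let the levels be split into intervals $T_1,\dots,T_s$ such that exactly the agents of $A_i$ have a positive utility somewhere on $T_i$. Then $\mathcal R(\mathcal E)$ is the product of the winner sets of the elections induced by the pairs $(A_i,T_i)$.

In the first three properties, we speak of a *merged election* and its two *parts*.

**Definition 2.** $\rho_{\mathcal P}(n,k)$ is the supremum of $\operatorname{opt}(\mathcal E)/\operatorname{best}_{\mathcal R}(\mathcal E)$ over all rules $\mathcal R$ satisfying $\mathcal P$ and all approval elections $\mathcal E$ with $|A|\le n$, all $k_t\le k$, and $\operatorname{opt}(\mathcal E)\ge1$. Division by zero gives $\infty$.

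**Observation 1.** *If a Pareto efficient rule outputs all undominated sequences of $\mathcal E$, then the conditions of the first three properties hold whenever $\mathcal E$ is the merged election.*

*Proof.* A merged sequence can be filled up to a valid one and then improved until it is undominated. No score decreases in the process. Moreover, a sequence that is dominated after pooling is dominated in a part containing an agent who gains. ∎

In particular, the rule that always outputs all undominated sequences has all five properties. So the properties cannot bound the worst winner, and this is why Definition 2 uses the best one.

## 3 Extremal Rules

**Unbounded Ratios.** We begin with the sets of properties that guarantee nothing.

**Observation 2.** *Let $n\ge3$. Then $\rho_{\mathcal P}(n,1)=\infty$ if $\mathcal P$ lacks Safe Union, or if it lacks both Pareto Efficiency and Independent Groups. With utilities in $\{0,1,2\}$, the ratio is infinite whenever $\mathcal P$ lacks Independent Groups.*

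*Proof.* The rule maximizing the sum of scores has all properties except Safe Union [1]. Take two single-seat levels, on each of which two agents approve only $x$ and a third approves only $y$. The rule elects $x$ twice, while the optimum is $1$.

Next, take agents $a,b$ and one single-seat level with candidates $c,c_a,c_b$. Both agents approve $c$, only $a$ approves $c_a$, and only $b$ approves $c_b$. Let the rule elect $c_a$ here. In each single-seat part of this election, let it elect $c_a$ or $c_b$, according to the only agent. On all other elections, let it output all valid sequences. Any union of winners of two parts leaves $a$ or $b$ with score zero, and the parts have no common winner. Hence the first three properties hold, and the ratio is infinite.

For the last statement, raise the positive utilities for $c_a$ and $c_b$ to $2$, and output all undominated sequences on the other elections. ∎

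**A General Construction.** Both remaining lower bounds use the same kind of rule. It gives a limited score to everyone and spends the rest on a few favorite agents. It also ensures that agents gain nothing from a part they do not belong to.

**Construction 1.** We are given:

- a set $A$, subsets $Q_1,\dots,Q_\tau\subseteq A$, and positive integers $r$ and $\theta$;
- for each nonempty $S\subseteq A$, a set $Z(S)\subseteq S$ of $\min\{r,|S|\}$ *favorites*;
- a family of pairs $(S,K)$ with $\emptyset\ne S\subseteq A$ and $K\subseteq[\tau]$, which we call *poor*.

The election $\mathcal E^*$ has agent set $A$ and $\tau$ single-seat levels. Level $t$ has a candidate $c_{t,B}$, approved exactly by $B$, for each nonempty $B\subseteq A$ with $B\subseteq Q_t$ or $|B|\le r$. Electing $c_{t,Q_t}$ whenever $Q_t\neq\emptyset$ shows that
$$\operatorname{opt}(\mathcal E^*)\ge\min_{a\in A}|\{t: a\in Q_t\}|.\tag{1}$$

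A *piece* arises from $\mathcal E^*$ by keeping a nonempty set $S$ of agents, a nonempty set $T$ of levels, and only the seats on a set $K\subseteq T$. We may also delete candidates that nobody in $S$ approves, reorder the levels, and rename the agents. The candidates $c_{t,\{a\}}$ identify the levels and agents, so a piece determines its *type* $(S,K)$. Its optimum depends only on the type and is denoted by $\operatorname{opt}(S,K)$. Let
$$\varphi(S,K)=\begin{cases}\min\{\operatorname{opt}(S,K),\theta\}&\text{if }(S,K)\text{ is poor},\\ \operatorname{opt}(S,K)&\text{otherwise.}\end{cases}$$

Consider the piece of type $(S,K)$ with all levels and candidates. Among its valid sequences with minimum score at least $\varphi(S,K)$, fix a sequence $\mathcal W(S,K)$ that maximizes the total score of $Z(S)$ and, subject to this, the total score of $S$. This sequence is undominated, so each elected $c_{t,B}$ has $B\cap S\ne\emptyset$. Replacing $c_{t,B}$ by $c_{t,B\cap S}$ changes no score in $S$. We can therefore choose $\mathcal W(S,K)$ such that
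$$\text{every elected candidate }c_{t,B}\text{ has }\emptyset\ne B\subseteq S.\tag{2}$$
Then $\mathcal W(S,K)$ is valid and undominated in every piece of type $(S,K)$.

On such a piece, the rule $\mathcal R^*$ outputs only $\mathcal W(S,K)$. On every election that is not a piece, it outputs all undominated sequences. ⋄

The rule $\mathcal R^*$ is anonymous and ignores the order of levels. It uses the names of the candidates to achieve (2).

If a merged election is a piece, then so are both parts. For a union, this holds because a part must contain every candidate that one of its agents approves in the merged election. By Observation 1, we thus only need to examine merges of two pieces into a piece.

**Lemma 1.** *The rule $\mathcal R^*$ satisfies Pareto Efficiency and Sub-Consistency. It satisfies Safe Union if the following hold.*

*(a) If $(S_1\uplus S_2,K_1\uplus K_2)$ is poor and $S_1,S_2\ne\emptyset$, then $(S_1,K_1)$ or $(S_2,K_2)$ is poor.*

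*(b) If $(S,K)$ is poor, then some agent of $S$ has score at most $\theta$ in $\mathcal W(S,K)$.*

*Proof.* Pareto Efficiency holds by construction. By (2), two pieces with disjoint agent sets have a common winner only if there are no seats. In that case there is only one valid sequence. This gives Sub-Consistency.

Let a piece of type $(S,K)$ be the union of pieces of types $(S_1,K_1)$ and $(S_2,K_2)$. Then $S=S_1\uplus S_2$ and $K=K_1\uplus K_2$. The union of the two winners is valid, so its minimum score is at most $\operatorname{opt}(S,K)$.

If $(S,K)$ is poor, then by (a) and (b) some agent gets at most $\theta$ from the winner of her own part. By (2), she gets nothing from the other winner. So, whether or not $(S,K)$ is poor, the union of the winners has minimum score at most $\varphi(S,K)$. The sequence $\mathcal W(S,K)$ achieves at least this value. ∎

Our tool for verifying (b) involves the number $z(S,K)=|\{t\in K: Z(S)\subseteq Q_t\}|$.

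**Lemma 2.** *Let $|S|>r$. In $\mathcal W(S,K)$, some agent of $S\setminus Z(S)$ has score at most $\max\{\varphi(S,K),z(S,K)\}$. If $\varphi(S,K)=0$, then every agent of $S\setminus Z(S)$ has score at most $z(S,K)$.*

*Proof.* Write $Z=Z(S)$ and $\varphi=\varphi(S,K)$. Assume that $\varphi=0$ or that all agents of $S\setminus Z$ score more than $\varphi$. It suffices to show that each agent of $S\setminus Z$ then scores at most $z(S,K)$.

Suppose that an elected $c_{t,B}$ has $Z\not\subseteq B$, and replace it by $c_{t,Z}$. No favorite loses, some favorite gains, and every other agent loses at most one. The minimum score stays at least $\varphi$, which contradicts the choice of $\mathcal W(S,K)$.

Hence $Z\subseteq B$ for every elected $c_{t,B}$. If $B$ contains a further agent, then $|B|>r$, and so $Z\subseteq B\subseteq Q_t$. This happens on at most $z(S,K)$ levels. ∎

**Without Safe Concatenation.** Here we call a piece poor if it has few seats per agent.

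**Theorem 1.** *There are an anonymous rule satisfying Safe Union, Sub-Consistency, and Pareto Efficiency, and an approval election with $n$ agents and one seat per level, whose unique winner misses the optimum by a factor of at least $(1-o(1))\,n/(e\ln n)$.*

*Proof.* Let $|A|=n$ be large, $\tau=n^2$, $r=\lceil\ln n\rceil$, and $\theta=nr$. Put each agent into each $Q_t$ independently with probability $1/e$.

By Hoeffding's inequality, a given agent lies in fewer than $n^2/e-n^{3/2}$ of the sets with probability at most $e^{-2n}$. The number of sets containing $r$ given agents is binomial with mean at most $n$. It exceeds $2n$ with probability at most $e^{-n/3}$. Since $ne^{-2n}+n^re^{-n/3}<1$, we can fix sets for which none of these events occurs.

Choose the favorites arbitrarily, and call $(S,K)$ poor if $|K|\le n|S|$. Condition (a) of Lemma 1 is immediate. For (b), let $(S,K)$ be poor. If $|S|\le r$, then all scores are at most $|K|\le\theta$. Otherwise $z(S,K)\le2n\le\theta$, and Lemma 2 applies.

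So $\mathcal R^*$ has the three properties. The pair $(A,[\tau])$ is poor, and hence $\operatorname{best}_{\mathcal R^*}(\mathcal E^*)\le n\lceil\ln n\rceil$. By (1), $\operatorname{opt}(\mathcal E^*)\ge n^2/e-n^{3/2}$. ∎

**With Safe Concatenation.** Safe Concatenation is harder to meet, because the *same* agent must do badly in both parts. We arrange that in every split of the levels of a poor piece, one part serves nobody but the favorites.

**Theorem 2.** *For every integer $d\ge2$, there are an anonymous rule satisfying Safe Concatenation, Safe Union, Sub-Consistency, and Pareto Efficiency, and an approval election with at most $72d^62^d$ agents and one seat per level, such that the optimum is at least $d$ and the unique winner has minimum score $1$. Hence the ratio of these four properties is at least $\log_2n-O(\log\log n)$.*

*Proof.* Let $\tau=r=2d^2$ and $\theta=1$. Following Erdős [7], draw $8d^22^d$ subsets of $[\tau]$ of size $d$ independently and uniformly. For a fixed partition of $[\tau]$ into two classes, each subset lies in the larger class with probability at least
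$$\binom{d^2}{d}\Big/\binom{2d^2}{d}\ge2^{-d}(1-1/d)^d\ge2^{-d-2}.$$
So none of them does with probability at most $e^{-2d^2}<2^{-\tau}$. We can thus fix the subsets such that, for every partition, one of them lies inside a class.

For each subset, create $2\tau^2+1$ agents who hold it. This gives at most $72d^62^d$ agents. Let $Q_t$ consist of the agents whose subset contains $t$. By (1), $\operatorname{opt}(\mathcal E^*)\ge d$.

*Favorites.* For each $t$ with $S\not\subseteq Q_t$, put one agent of $S\setminus Q_t$ into $Z(S)$. Then fill up $Z(S)$ arbitrarily. This is possible since $r=\tau$, and it gives
$$z(S,K)=|\{t\in K:S\subseteq Q_t\}|.$$

*Poor pairs.* An agent *misses* a set of levels if her subset is disjoint from it. Let $\mu(S,K)$ be the minimum, over all partitions $K=K'\uplus K''$ with possibly empty classes, of the number of agents in $S$ who miss $K'$ or $K''$. Call $(S,K)$ poor if
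$$\mu(S,K)>2r|K|.$$
The pair $(A,[\tau])$ is poor, since $\mu(A,[\tau])\ge2\tau^2+1$.

*Safe Union.* Combining optimal partitions of $K_1$ and $K_2$ shows that
$$\mu(S_1\uplus S_2,K_1\uplus K_2)\le\mu(S_1,K_1)+\mu(S_2,K_2).$$
This implies condition (a) of Lemma 1. For (b), let $(S,K)$ be poor. If $K=\emptyset$, all scores are zero. Otherwise $|S|\ge\mu(S,K)>r$. Moreover $z(S,K)\le1$, since two levels with $S\subseteq Q_t$, placed in different classes, would give $\mu(S,K)=0$. Lemma 2 now yields (b).

*Safe Concatenation.* Let a piece of type $(S,K)$ be the concatenation of pieces of types $(S,K_1)$ and $(S,K_2)$. If $(S,K)$ is not poor or $K=\emptyset$, then $\mathcal W(S,K)$ is optimal and there is nothing to prove. Otherwise $|S|>r$, and more than $2r|K|$ agents of $S$ miss $K_1$ or $K_2$. By symmetry, assume that more than $r|K|$ of them miss $K_2$.

A candidate on a level of $K_2$ is approved by at most $r$ of these agents. Hence $\operatorname{opt}(S,K_2)=0$. Also $z(S,K_2)=0$, since some agent misses $K_2$. By Lemma 2, every agent of $S\setminus Z(S)$ has score zero in $\mathcal W(S,K_2)$.

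Every partition of $K_1$ extends to a partition of $K$, so $\mu(S,K_1)\ge\mu(S,K)$. Thus $(S,K_1)$ is poor. Since $z(S,K_1)\le1$, Lemma 2 gives an agent of $S\setminus Z(S)$ with score at most $1$ in $\mathcal W(S,K_1)$. The concatenation of the two winners therefore has minimum score at most $\min\{\operatorname{opt}(S,K),1\}=\varphi(S,K)$, as required.

Finally, $\mathcal W(A,[\tau])$ has minimum score exactly $1$, by (b) and $\varphi(A,[\tau])=1$. ∎

## 4 Matching Guarantees

We now show that, asymptotically, no rule can do worse. Fix an approval election $\mathcal E$ with at most $n$ agents, at most $k$ seats per level, and $\operatorname{opt}(\mathcal E)\ge1$. Fix an optimal sequence $(X_1,\dots,X_\tau)$. We call the elements of $V=\{(t,c):c\in X_t\}$ *items*. Let $N_a\subseteq V$ be the set of items approved by $a$, so that $|N_a|\ge\operatorname{opt}(\mathcal E)$.

**Certificates.** The next definition captures the reasoning of Example 1.

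**Definition 3.** Let $\emptyset\ne S\subseteq A$, $D\subseteq V$, and $j\ge1$. The triple $(S,D,j)$ is a *certificate* if, recursively, one of the following holds.

- **(C1)** $|D|=j$ and $D\subseteq N_a$ for all $a\in S$.
- **(C2)** There are certificates $(S_1,D_1,j)$ and $(S_2,D_2,j)$ with $S=S_1\uplus S_2$ and $D=D_1\uplus D_2$.
- **(C3)** There are certificates $(S,D_1,j_1)$ and $(S,D_2,j_2)$ with $D=D_1\uplus D_2$ and $j=j_1+j_2$ such that $D_1$ and $D_2$ use no common level.

A set $V'\subseteq V$ *covers* $S$ if it meets $N_a$ for all $a\in S$. In that case we can group the agents by one chosen item each. Then (C1) and (C2) give a certificate $(S,D,1)$ with $D\subseteq V'$.

**Lemma 3.** *Let $(A,D,j)$ be a certificate. Let $\mathcal R$ satisfy Pareto Efficiency, Safe Union, and, if the certificate uses (C3), Safe Concatenation. Then $\operatorname{best}_{\mathcal R}(\mathcal E)\ge j$.*

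*Proof.* Let $\mathcal E[S,T,\kappa]$ be the restriction of $\mathcal E$ to agents $S$ and levels $T$, with all candidates and with $\kappa_t\le k_t$ seats on level $t$. We show the following by induction over certificates $(S,D,j)$. If $T$ contains the levels of $D$, and each $\kappa_t$ is at least the number of items of $D$ on level $t$, then $\operatorname{best}_{\mathcal R}(\mathcal E[S,T,\kappa])\ge j$.

For (C1), call a candidate unanimous if all of $S$ approve it. On each level, an undominated sequence elects only unanimous candidates or elects all of them. So it elects at least $|D|=j$ unanimous candidates in total.

For (C2), give $S_i$ one seat for each item of $D_i$, on that item's level. Give the remaining seats of each level to a side that has a positive utility there, or to either side if neither has. By induction, both parts have a winner with minimum score at least $j$. Now apply Safe Union.

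For (C3), split $T$ into the levels of $D_1$ and the rest. Apply the induction hypothesis to both parts, and then Safe Concatenation. Here we use that the order of levels does not matter. ∎

**With Safe Concatenation.** Safe Concatenation cannot separate two seats of the same level. To avoid losing a factor of $k$, we give different seats of a level to different sets of agents, and each set splits the levels in its own way.

**Lemma 4.** *Let $n\ge2$, let $d\geq 1$ be an integer, and let every agent approve at least $d$ items of $V'\subseteq V$. Then there is a certificate $(A,D,q)$ with $D\subseteq V'$ and*
$$q\ge\frac{d}{\log_2n+k\log_2(d+1)}.$$

*Proof.* Let $f(q)=nq^k(1-1/q)^d$. We have $f(1)=0$ and $f(d+1)\ge n(d+1)/e>1$. So there is a $q\in[d]$ with $f(q)<1\le f(q+1)$. The second inequality and $\log_2(1+1/q)\ge1/q$ give
$$d/q\le d\log_2(1+1/q)\le\log_2n+k\log_2(d+1).$$

Partition $V'$ into $k$ *layers*, each with at most one item per level. Color the items independently and uniformly with $q$ colors. An agent *fails* if in every layer some color is absent from her items. A union bound over the $q^k$ choices of absent colors shows that she fails with probability at most $q^k(1-1/q)^d$. Since $f(q)<1$, there is a coloring in which nobody fails.

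Assign each agent to a layer in which her items show all colors. Consider a layer with a nonempty set $S$ of assigned agents. Each of its $q$ color classes covers $S$, and no two classes share a level. So (C3) gives a certificate for $S$ with value $q$ inside this layer. Combine the layers by (C2). ∎

**Theorem 3.** *Let $k=o(\log n/\log\log n)$, and let $\mathcal P$ contain Safe Concatenation, Safe Union, and Pareto Efficiency. Then $\rho_{\mathcal P}(n,k)\le(1+o(1))\log_2n$.*

*Proof.* Let $d=\operatorname{opt}(\mathcal E)$, $\Delta=k\ln^2n$, and
$$L=\log_2n+k\log_2(2\Delta+1)=(1+o(1))\log_2n.$$
If $d\le2\Delta$, then Lemmas 3 and 4 give $\operatorname{best}_{\mathcal R}(\mathcal E)\ge d/L$.

Otherwise, fix $\varepsilon\in(0,1)$ and let $n$ be large. Distribute the levels independently and uniformly over $m=\lfloor d/\Delta\rfloor$ bins, and note that $\Delta\le d/m\le3\Delta/2$. Call a bin *good* if every agent approves at least $d'=\lceil(1-\varepsilon)d/m\rceil$ of its items.

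The number of items that an agent approves in a bin is a sum of independent variables in $[0,k]$ with mean at least $d/m$. By the Chernoff bound, a bin fails to be good with probability at most $n\exp(-\varepsilon^2\Delta/(2k))\le\varepsilon$. So some distribution has at least $(1-\varepsilon)m$ good bins.

Since $d'\le2\Delta$, Lemma 4 gives a certificate of value at least $d'/L$ in each good bin. By (C3) and Lemma 3, $\operatorname{best}_{\mathcal R}(\mathcal E)\ge(1-\varepsilon)^2d/L$. ∎

**Without Safe Concatenation.** A *$j$-packing* of the sets $N_a$ is a partition of the agents into groups $G$, together with pairwise disjoint sets $D_G\subseteq\bigcap_{a\in G}N_a$ of size $j$. It yields a certificate of value $j$ that uses only (C1) and (C2). The proofs of the following two lemmas (★) are in the appendix.

**Lemma 5 (★).** *Fix $\varepsilon\in(0,1/4)$ and let $n$ be large. For every $d$, any $n$ sets of size $d$ have a $j$-packing for every positive integer $j\le(1-4\varepsilon)\,e\,d\ln n/n$.*

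The second lemma prevents a loss from rounding when $j$ is small.

**Lemma 6 (★).** *Fix a positive integer $J$ and let $n$ be large. Any $n$ sets of size $d\ge n/\ln^2n$ have a $J$-packing.*

**Theorem 4.** *Let $\mathcal P$ contain Safe Union and Pareto Efficiency. Then $\rho_{\mathcal P}(n,k)\le(1+o(1))\,n/(e\ln n)$, uniformly in $k$.*

*Proof.* Fix $\varepsilon\in(0,1/4)$, let $n$ be large, and let $d=\operatorname{opt}(\mathcal E)$. Shrink every $N_a$ to size $d$, and repeat sets until there are exactly $n$. A packing of the new sets induces one of the original sets. Put $x=(1-4\varepsilon)\,e\,d\ln n/n$ and $J=\lceil1/\varepsilon\rceil$.

- If $x\le1$, we use a $1$-packing, which exists because $V$ covers $A$.
- If $1<x\le J$, then $d\ge n/\ln^2n$, and Lemma 6 gives a $J$-packing.
- If $x>J$, then Lemma 5 gives an $\lfloor x\rfloor$-packing.

In each case Lemma 3 yields $\operatorname{best}_{\mathcal R}(\mathcal E)\ge(1-\varepsilon)x$. ∎

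## 5 Independent Groups

Independent Groups also carries information from a large election back to a smaller one. Together with Safe Union, this has a strong effect.

**Observation 3.** *If $\mathcal R$ satisfies Safe Union and Independent Groups, then $\operatorname{best}_{\mathcal R}(\mathcal E)=\operatorname{opt}(\mathcal E)$ for every election, with arbitrary utilities.*

*Proof.* Let $d=\operatorname{opt}(\mathcal E)\ge1$, attained by $(X_1,\dots,X_\tau)$. Obtain $\mathcal E^+$ by adding an agent $b$ and $d$ single-seat levels. Each new level has one candidate, approved by $b$ alone, and $b$ has no other positive utility.

Write $\mathcal E^+$ as a union of two parts. The first has the agents $A$, all candidates, and no seats. The second has the agent $b$, all seats, the new candidates, and the candidate set $X_t$ on each old level $t$.

Each part has only one valid sequence, and their union has minimum score $d$. By Safe Union, some winner of $\mathcal E^+$ has minimum score at least $d$. By Independent Groups, its restriction to the old levels wins in $\mathcal E$. ∎

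In this proof, agent $b$ fills the committees on levels where she has no positive utility. Call an election *proper* if some agent has a positive utility on every level with a seat. The instances in the experiments of [1] are proper, since unsupported candidates were removed there. *Proper Safe Union* demands the condition of Safe Union only when both parts are proper.

**Theorem 5.** *Let $k=o(\log n/\log\log n)$, and let $\mathcal P$ consist of Safe Concatenation, Proper Safe Union, Sub-Consistency, Pareto Efficiency, and Independent Groups. Then $\rho_{\mathcal P}(n,k)=(1+o(1))\log_2n$.*

*Proof. Upper bound.* By Safe Concatenation, it suffices to prove the guarantee after deleting all levels without a positive utility. So let $\mathcal E$ be proper.

In a certificate $(S,D,j)$, every item of $D$ is approved by some agent of $S$. Hence the proof of Lemma 3 splits proper elections only into proper parts. The proof of Theorem 3 therefore applies unchanged.

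*Lower bound.* Join an agent to a level if she has a positive utility on it. A *block* is the election induced by a connected component of this graph that has at least one edge. Let $\mathcal R^*$ be the rule from Theorem 2. Let $\mathcal R'$ output all valid sequences whose restriction to each block wins that block under $\mathcal R^*$.

In a piece, every agent is joined to every level. So $\mathcal R'$ and $\mathcal R^*$ agree on pieces, and in particular on $\mathcal E^*$. Since blocks are treated separately, $\mathcal R'$ satisfies Pareto Efficiency and Independent Groups.

It suffices to check the other three properties on each block $\mathcal B$ of a merged election. Indeed, winners of different blocks combine freely, and agents outside all blocks always score zero. If $\mathcal B$ is not a piece, then all its undominated sequences win, and the proof of Observation 1 applies.

So let $\mathcal B$ be a piece. If the split divides the agents or the levels of $\mathcal B$, then the two halves are pieces and are blocks of the two parts. The required condition then follows from Theorem 2.

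Otherwise $\mathcal B$ lies in one part, say the first. For a concatenation or a pooling, $\mathcal B$ is a block of the first part, so the merged sequence already wins on $\mathcal B$. For a union, the second part has no positive utility on the levels of $\mathcal B$. Being proper, it has no seats there. So the corresponding block of the first part is a piece of the same type as $\mathcal B$, and again the merged sequence wins on $\mathcal B$. ∎

## 6 Epilogue

For approval elections with small committees, our bounds say the following about the properties of [1].

- Safe Union is necessary for any guarantee. With Pareto Efficiency it gives a finite ratio, but one that is almost linear in the number of agents.
- Safe Concatenation lowers this ratio to $(1+o(1))\log_2n$. Hypergraphs that are not 2-colorable show that nothing better follows.
- Sub-Consistency affects none of the asymptotic ratios.
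- Independent Groups closes the remaining gap, but only if Safe Union also covers parts that are not proper.

We leave two questions open. First, our extremal rules use the names of candidates, and we do not know whether neutrality improves the guarantees. Second, for committees larger than those in Theorem 3, the ratio of the first four properties is not determined. For unrestricted sizes, Theorems 2 and 4 place it between $(1-o(1))\log_2n$ and $(1+o(1))\,n/(e\ln n)$.

## Appendix: Additional Material for Section 4

### A.1 Proof of Lemma 5

Let $V=\bigcup_aN_a$ and $\lambda=(1-\varepsilon)e\ln n$. Then $|V|\le nd$ and $j\le(1-3\varepsilon)\lambda d/n$. All requirements that $n$ be large depend only on $\varepsilon$. We first show that, under any weights, some group has many common items of small weight.

**Claim.** *Let $S$ be a set of at least $\sqrt n$ agents, and let $w\colon V\to\mathbb R_{>0}$ have total weight $\Phi$. Then there are a nonempty $G\subseteq S$ and a set $M\subseteq\bigcap_{a\in G}N_a$ with*
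$$|M|\ge d\,n^{-1+\varepsilon/2}\qquad\text{and}\qquad w(v)\le(1+\varepsilon)\frac{|G|\,\Phi}{\lambda d}\quad\text{for all }v\in M.$$

*Proof.* Let $s=|S|$, and let $p_v$ be the fraction of agents in $S$ whose set contains $v$. Then $\sum_vp_v=d$. Call $v$ *cheap* if $w(v)\le(1+\varepsilon)p_v\Phi/d$. Cheap items have $p_v>0$.

The values $p_v$ of the other items sum to at most $d/(1+\varepsilon)$, so those of the cheap items sum to at least $\varepsilon d/2$. Hence there is an $r\in\{1,\dots,\lceil\lambda\rceil\}$ such that the set $V_r$ of cheap items with $\lceil\lambda p_v\rceil=r$ satisfies
$$\sum_{v\in V_r}p_v\ge\frac{\varepsilon d}{2\lceil\lambda\rceil}.$$

Let $G$ be a uniformly random $r$-subset of $S$, and let $M=V_r\cap\bigcap_{a\in G}N_a$. If $r=1$, an item $v\in V_r$ lies in $M$ with probability $p_v$. If $r\ge2$, then $p_vs\ge\sqrt n/\lambda$, and the probability is
$$\prod_{i=0}^{r-1}\frac{p_vs-i}{s-i}\ge p_v^r\Big(1-\frac{r^2}{p_vs}\Big)\ge\frac{p_v^r}{2}.$$
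Since $r-1<\lambda p_v$ and $p\ln(1/p)\le1/e$ for $0<p\le1$, we have
$$p_v^{r-1}\ge\exp\big(-\lambda p_v\ln(1/p_v)\big)\ge e^{-\lambda/e}=n^{-1+\varepsilon}.$$
The expected size of $M$ is therefore at least $n^{-1+\varepsilon}\varepsilon d/(4\lceil\lambda\rceil)\ge d\,n^{-1+\varepsilon/2}$. Fix a set $G$ that attains this bound. The bound on the weights holds because every $v\in M$ is cheap and has $p_v\le r/\lambda$. ⋄

We now form the groups. Each group $G$ receives a set $M_G$ of common items and spreads a total *load* of $j$ evenly over it. Let $\ell(v)$ be the current load of item $v$, initially zero. Put
$$\eta=(6/\varepsilon)\ln n,\qquad w(v)=e^{\eta\ell(v)},\qquad\Phi=\sum_vw(v).$$

While at least $\sqrt n$ agents are ungrouped, apply the claim to them and make $G$ a group with $M_G=M$. This multiplies the weights in $M$ by $e^y$, where $y=\eta j/|M|\le\eta\lambda n^{-\varepsilon/2}=o(1)$. Since $e^y-1\le(1+\varepsilon)y$, the total weight grows by at most
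$$(1+\varepsilon)^2\,\frac{\eta j|G|}{\lambda d}\,\Phi\le(1-\varepsilon)\frac{\eta|G|}{n}\,\Phi.$$
The groups are disjoint, so at the end of this process $\Phi\le nd\,e^{(1-\varepsilon)\eta}$. Call an item *overloaded* if its load at this point exceeds $1-\varepsilon/2$. There are at most $nd\,e^{-\varepsilon\eta/2}=d/n^2$ overloaded items.

Each remaining agent $a$ becomes a group of her own, with $M_{\{a\}}=N_a$. This adds at most $\sqrt n\,j/d\le\lambda/\sqrt n$ to every load.

Next, delete the overloaded items from all sets $M_G$. Each set had size at least $d/n$, so it loses at most a $1/n$ fraction of its items. Let every group spread its load evenly over what remains. All loads are now at most
$$\frac{1-\varepsilon/2+\lambda/\sqrt n}{1-1/n}\le1.$$

Any $h$ groups place a total load of $hj$ on the union of their sets, so this union has at least $hj$ items. Hall's theorem, applied to $j$ copies of each group, gives pairwise disjoint sets $D_G\subseteq M_G$ of size $j$. ∎

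### A.2 Proof of Lemma 6

While some $J$ unused items are common to at least $\ln^3n$ ungrouped agents, make these agents a group and give it these items. This uses at most $Jn/\ln^3n\le d/2$ items. So each remaining agent $a$ has a set $N'_a\subseteq N_a$ of at least $d/2$ unused items.

Suppose that a set $S$ of remaining agents has $|\bigcup_{a\in S}N'_a|<J|S|$. Then $|S|>d/(2J)\ge n/(2J\ln^2n)$. On the other hand, this union has at most $Jn$ items, and any $J$ of them lie in fewer than $\ln^3n$ of the sets $N'_a$. Counting pairs of an agent and a $J$-subset of her set gives
$$|S|\Big(\frac d{2J}\Big)^J\le\sum_{a\in S}\binom{|N'_a|}{J}\le(Jn)^J\ln^3n.$$
Thus $|S|\le(2J^2\ln^2n)^J\ln^3n$, which is a contradiction for large $n$.

By Hall's theorem, the remaining agents receive pairwise disjoint sets of $J$ unused items from their own sets. Making each of them a group completes the packing. ∎
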